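\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbb K}
\newcommand{\cO}{\mathcal O}
\newcommand{\cC}{\mathcal C}
\newcommand{\cT}{\mathcal T}
\newcommand{\cM}{\mathcal M}
\newcommand{\ii}{\mathrm i}
\newcommand{\e}{\varepsilon}
\newcommand{\step}[1]{\par\smallskip\noindent{\bf Step #1.}}

\begin{document}

\title{\bf Quantitative Finite Codimensional Controllability, and the Number of Invisible Waves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu, L\"u and Zhang proved that, under the geometric control condition, the reachable set of a wave equation with a bounded potential $a(t,x)$ has finite codimension. We estimate this codimension. In dimension $n\ge2$, if the free equation is exactly controllable, it is at most $C|a|^n_{L^1(0,T;L^{n_*})}$, where $n_*=n$ for $n\ge3$ and $n_*>2$ for $n=2$. This follows from a Cwikel--Lieb--Rozenblum type inequality for control systems in Hilbert spaces. The exponent $n$ cannot be lowered. For suitable control regions and times satisfying the geometric control condition, and all large $M$, we construct real continuous potentials with $|a|_{L^1(0,T;L^\infty)}\le M$ and codimension at least $cM^n(\log M)^{-2n}$. For the supremum norm, the exponent $n$ remains optimal among complex potentials; among real ones we obtain only the lower exponent $(n+1)/2$.
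\end{abstract}

\noindent{\bf Key Words}. Finite codimensional controllability, wave equation, time dependent potential, geometric control condition, invisible solution, Nash iteration.

\medskip
\noindent{\bf AMS subject classifications}. 93B05, 93B07, 35L05, 35B60, 47B10.

\section{Introduction}

A linear control system is exactly controllable when its reachable set is the whole state space. In infinite dimensions this is often false or hard to decide, and optimal control theory needs less. The maximum principle with fixed endpoints has a nontrivial multiplier once the reachable set of the linearized system has finite codimension (see \cite{LY}). Liu, L\"u and Zhang \cite{LLZ} called this property \emph{finite codimensional exact controllability}. They showed that it is equivalent to an observability estimate on a finite codimensional subspace, and also to a G{\aa}rding type inequality. Their main example is
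\begin{equation}\label{wave}
\begin{cases}
y_{tt}-\Delta y+a(t,x)y=\chi_\omega u&\text{in }Q=(0,T)\times\Omega,\\
y=0&\text{on }(0,T)\times\partial\Omega,\\
y(0)=y_t(0)=0&\text{in }\Omega,
\end{cases}
\end{equation}
where $\Omega\subset\R^n$ is a smooth bounded domain, $\omega\subset\Omega$ is open and $u\in L^2(Q)$. Let $d(a)$ be the codimension in $H_0^1(\Omega)\times L^2(\Omega)$ of the set of reachable states $(y(T),y_t(T))$. By \cite[Proposition 6.2]{LLZ}, the geometric control condition (GCC) implies
\begin{equation}\label{finite}
d(a)<\infty,\qquad\forall\ a\in L^\infty(Q).
\end{equation}
For smooth coefficients, finiteness goes back to Bardos, Lebeau and Rauch \cite{BLR}. In this situation $d(a)$ is also the dimension of the space of \emph{invisible solutions}, that is, of solutions to the adjoint equation which vanish on $(0,T)\times\omega$.

Under GCC, one has $d(a)=0$ if $a$ is small or independent of time (\cite{BLR,LL}). The same is true for all bounded $a$ under the stronger geometric assumptions of global Carleman estimates (\cite{DZZ}). Whether GCC alone gives $d(a)=0$ was left open in \cite{LLZ}. This was recently answered in the negative by Liao, L\"u, Zhang and Zheng \cite{LLZZ} with real potentials, and by Filippas, Laurent and L\'eautaud \cite{FLL} with complex ones. Their theorems provide a nonzero invisible solution, so that $d(a)\ge1$. The quantitative estimates in \cite{DE,LL} and the perturbation theory in \cite{DO} concern coefficients which do not depend on time. We know of no earlier bound for $d(a)$ in terms of a large time dependent potential, and of no earlier proof that $d(a)$ can be arbitrarily large under GCC.

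This paper addresses both questions for $n\ge2$. Put $n_*=n$ if $n\ge3$, and fix any $n_*>2$ if $n=2$. Whenever the equation with $a=0$ is exactly controllable, we replace \eqref{finite} by
\begin{equation}\label{upper}
d(a)\le\sum_{|\zeta|\le1}d(\zeta a)\le C|a|^n_{L^1(0,T;L^{n_*}(\Omega))}.
\end{equation}
Moreover, on a subspace whose codimension obeys the same bound, observability holds with twice the constant of the free equation. Thus unbounded potentials are allowed, and no Gronwall factor appears. These facts follow from a quantitative version of the abstract criterion of \cite{LLZ} in Hilbert spaces (Theorem \ref{abstract}).

Most of the work goes into the converse (Theorem \ref{lower} and Proposition \ref{example}). For every $\Omega$ and every $T$ less than twice its inradius, we find an $\omega$ satisfying GCC such that, for large $M$,
\begin{equation}\label{twosided}
c\,\frac{M^n}{(\log M)^{2n}}\le\sup\Big\{d(a)\ \Big|\ a\in C(\overline Q;\R),\ |a|_{L^1(0,T;L^\infty(\Omega))}\le M\Big\}\le CM^n.
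\end{equation}
Hence the exponent in \eqref{upper} is optimal. In the same geometry, the supremum of $d(a)$ over complex potentials with $|a|_{L^\infty(Q)}\le M$ is $M^{n+o(1)}$.

We do not remove the logarithm in \eqref{twosided}. For real potentials measured in $L^\infty(Q)$, we only show that the growth exponent lies between $(n+1)/2$ and $n$. Also, our potentials are only shown to be continuous and our $\omega$ depends on $T$, whereas the examples in \cite{FLL,LLZZ} are Gevrey in time and work for all $T$.

The upper bound combines the Birman--Schwinger principle with a dyadic splitting in the manner of Christ and Kiselev \cite{CK}. For the lower bound, many solutions must share one scalar potential. Classical counterexamples to unique continuation, such as \cite{AB}, glue waves of increasing frequency into one function $\phi$ and then put $a=-(\phi_{tt}-\Delta\phi)/\phi$. We keep the increasing frequencies, but this division does not work for several solutions at once. We use instead an iteration modelled on those of Nash \cite{Nash} and K\"all\'en \cite{Ka} for isometric embeddings. An oscillating potential emits a wave along a beam, and a second one further along the beam converts this wave into a prescribed vector valued source. Four beams, each starting inside another as in Tartar's square \cite{Ta}, suffice to cancel all errors.

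Section 2 fixes the notation and collects known facts. The abstract estimate is proved in Section 3. Section 4 contains the results for wave equations. Section 5 turns families of approximate solutions into invisible ones, and Section 6 supplies two such families. An elementary geometric lemma is proved in the Appendix.

\section{Notation, notions and preliminary results}

Let $\K$ be $\R$ or $\mathbb C$; all dimensions are taken over $\K$. Let $Y$ and $U$ be separable Hilbert spaces, let $A$ generate a $C_0$-semigroup on $Y$, and let $B\in L^\infty(0,T;\mathcal L(U;Y))$. For a strongly measurable $F:(0,T)\to\mathcal L(Y)$ with integrable norm, consider
\begin{equation}\label{sys}
y_t=Ay+F(t)y+B(t)u,\qquad y(0)=0,
\end{equation}
and the adjoint system
\begin{equation}\label{adj}
\phi_t=-A^*\phi-F(t)^*\phi,\qquad\phi(T)=\phi_T.
\end{equation}
Solutions are understood in the mild sense.

\begin{definition}
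The defect $d(F)$ is the codimension in $Y$ of the reachable set $\{y(T)\mid u\in L^2(0,T;U)\}$ of \eqref{sys}.
\end{definition}

The next lemma is one implication of \cite[Theorem 3.2]{LLZ}.

\begin{lemma}\label{dual}
Suppose that $|\phi_T|_Y\le C|B^*\phi|_{L^2(0,T;U)}$ for all $\phi_T$ in a closed subspace $\widetilde Y$ of finite codimension. Then the reachable set is closed, and
$d(F)=\dim\{\phi_T\mid B^*\phi=0\}\le\operatorname{codim}\widetilde Y$.
\end{lemma}

\begin{proof}
The map $\phi_T\mapsto B^*\phi$ is the adjoint of $u\mapsto y(T)$. By assumption its range is closed and its kernel meets $\widetilde Y$ only at $0$. Apply the closed range theorem.
\end{proof}

For a compact operator $P$ between Hilbert spaces, with singular values $s_1(P)\ge s_2(P)\ge\cdots$, put $[P]_p=\sup_k k^{1/p}s_k(P)$. Put $[P]_p=\infty$ if $P$ is not compact.

\begin{lemma}\label{schatten}
{\bf (1)} For $\sigma>0$, one has $|Pv|\le\sigma|v|$ on a closed subspace of codimension at most $([P]_p/\sigma)^p$.

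\noindent{\bf (2)} One has $[P^*]_p=[P]_p$, $[P^*P]_p=[P]_{2p}^2$, $[P_1PP_2]_p\le|P_1|[P]_p|P_2|$ and $[P_1P_2]_p\le C_p[P_1]_{2p}[P_2]_{2p}$. For orthogonal sums, $[\bigoplus P_j]_p^p\le\sum[P_j]_p^p$.

\noindent{\bf (3)} If $p>1$, then $[\int P(t)dt]_p\le\frac p{p-1}\int[P(t)]_pdt$, and likewise for series.

\noindent{\bf (4)} If $P$ maps a space to itself, it has at most $e[P]_p^p$ eigenvalues of modulus at least $1$, counted with multiplicity.
\end{lemma}

These facts are standard (see \cite[Chapters 1--2]{Simon}). Assertion (3) follows from the triangle inequality for $s_1+\dots+s_k$. For (4), if there are $k$ such eigenvalues, then Weyl's inequality gives $1\le s_1\cdots s_k\le[P]_p^k(k!)^{-1/p}$.

We equip $H_0^1(\Omega)$ with the norm $|\nabla y|_{L^2(\Omega)}$, and $H^{-1}(\Omega)$ with the dual norm.

\begin{lemma}\label{clr}
Let $n\ge2$ and $g\in L^{n_*}(\Omega)$. The operator $P:H_0^1(\Omega)\to L^2(\Omega)$, $Py=gy$, satisfies $[P]_n\le C|g|_{L^{n_*}(\Omega)}$, with $C=C(\Omega,n_*)$.
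\end{lemma}

Equivalently, the Dirichlet operator $-\Delta-\sigma^{-2}|g|^2$ has at most $(C|g|_{L^{n_*}}/\sigma)^n$ negative eigenvalues. For $n\ge3$ this is the Cwikel--Lieb--Rozenblum inequality (\cite{Cw}). For $n=2$ it is due to Birman and Solomyak (\cite{BS}).

\section{Quantitative finite codimensional exact controllability}

The following theorem controls both the codimension and the constant in the criterion of \cite[Theorem 3.2]{LLZ}.

\begin{theorem}\label{abstract}
Assume that, for $F=0$, the solutions to \eqref{adj} satisfy $|\phi_T|_Y\le C_0|B^*\phi|_{L^2(0,T;U)}$ for all $\phi_T$ in a closed subspace $Y_0$ of codimension $d_0<\infty$. Let $p>1$. There is a constant $C$, depending only on $p$, $T$, $C_0$, $|B|_{L^\infty}$ and $\sup_{0\le t\le T}|e^{At}|$, such that the following holds whenever $\Phi=\int_0^T[F(t)]_pdt<\infty$.

\smallskip
\noindent{\bf (1)} There is a closed subspace $\widetilde Y$ of codimension at most $d_0+C\Phi^p$ such that
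\begin{equation}\label{obs}
|\phi_T|_Y\le2C_0|B^*\phi|_{L^2(0,T;U)},\qquad\forall\ \phi_T\in\widetilde Y.
\end{equation}
In particular, the reachable set is closed and $d(F)\le d_0+C\Phi^p$.

\smallskip
\noindent{\bf (2)} If $d_0=0$, then $\displaystyle\sum_{\zeta\in\K,\ |\zeta|\le1}d(\zeta F)\le C\Phi^p$.
\end{theorem}

\begin{proof}
There are four steps.

\step1 We factor the perturbation. By the polar decomposition, $F(t)^*=F_1(t)F_2(t)$, where $F_2=(FF^*)^{1/4}$, both factors are strongly measurable, and $[F_1(t)]_{2p}^2=[F_2(t)]_{2p}^2=[F(t)]_p$. Let $I$ be an interval and let $\Gamma:I\to\mathcal L(Y)$ be strongly measurable and bounded. If $P$ is either of the operators
\[
Y\ni v\mapsto F_2(\cdot)\Gamma(\cdot)v\in L^2(I;Y),\qquad L^2(I;Y)\ni g\mapsto\int_I\Gamma F_1g\,dt\in Y,
\]
then
\begin{equation}\label{half}
[P]_{2p}^2\le\frac p{p-1}\sup_I|\Gamma|^2\int_I[F(t)]_pdt.
\end{equation}
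Indeed, Lemma \ref{schatten} applies to $P^*P=\int_I\Gamma^*F_2^*F_2\Gamma dt$ in the first case, and to $PP^*=\int_I\Gamma F_1F_1^*\Gamma^*dt$ in the second.

\step2 We rewrite the adjoint system. By assumption there is a linear map $\Theta:L^2(0,T;U)\to Y$ with $|\Theta|\le C_0$ and $\Theta(B^*e^{A^*(T-\cdot)}v)=v$ for $v\in Y_0$. For $v\in Y$ and $g\in L^2(0,T;Y)$, put
\[
\mathcal Gg(t)=\int_t^Te^{A^*(r-t)}F_1(r)g(r)dr,
\]
\[
\mathcal Jv=F_2e^{A^*(T-\cdot)}v,\qquad\mathcal Kg=F_2\mathcal Gg,\qquad\mathcal Hg=\Theta(B^*\mathcal Gg).
\]
Let $\phi$ solve \eqref{adj} with $\phi_T\in Y_0$, and let $g=F_2\phi$. Then $\phi=e^{A^*(T-\cdot)}\phi_T+\mathcal Gg$, so
\begin{equation}\label{bs}
g=\mathcal J\phi_T+\mathcal Kg,\qquad\Theta(B^*\phi)=\phi_T+\mathcal Hg.
\end{equation}
By Fubini's theorem, $\mathcal Hg=\int_0^T\Gamma F_1g\,dr$ with $\Gamma(r)v=\Theta(\chi_{(0,r)}B^*e^{A^*(r-\cdot)}v)$. Hence \eqref{half} gives
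\begin{equation}\label{JH}
[\mathcal J]_{2p}^2+[\mathcal H]_{2p}^2\le C\Phi.
\end{equation}

\step3 We prove that
\begin{equation}\label{K}
[\mathcal K]_p\le C\Phi.
\end{equation}
Split $(0,T)$ repeatedly into two intervals carrying equal parts of the integral of $[F]_p$. Generation $j$ consists of $2^j$ intervals $I$, each with a left part $I^-$ and a right part $I^+$. If $c$ is the point between these parts, then
\[
(\chi_{I^-}\mathcal K\chi_{I^+}g)(t)=\chi_{I^-}(t)F_2(t)e^{A^*(c-t)}\int_{I^+}e^{A^*(r-c)}F_1(r)g(r)dr.
\]
This is a product of two operators from Step 1, so $[\chi_{I^-}\mathcal K\chi_{I^+}]_p\le C2^{-j}\Phi$. The sum $\mathcal K_j$ of these blocks over generation $j$ is orthogonal, and thus $[\mathcal K_j]_p\le C2^{j/p-j}\Phi$. The remainder $\mathcal K-\sum_{l<j}\mathcal K_l$ is the orthogonal sum of the blocks $\chi_I\mathcal K\chi_I$ of generation $j$. By the Cauchy--Schwarz inequality, its norm is at most $C2^{-j}\Phi$. Hence $\mathcal K=\sum_j\mathcal K_j$. Since $p>1$, \eqref{K} follows from Lemma \ref{schatten}(3).

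\step4 By \eqref{JH}, \eqref{K} and Lemma \ref{schatten}(1), there are closed subspaces $Z_1,Z_2,Z_3$, each of codimension at most $C\Phi^p$, on which, respectively,
\[
|\mathcal Jv|\le\tfrac14|v|,\qquad|\mathcal Kg|\le\tfrac12|g|,\qquad|\mathcal Hg|\le|g|.
\]
Let $\widetilde Y$ consist of those $\phi_T\in Y_0\cap Z_1$ for which $g=F_2\phi$ belongs to $Z_2\cap Z_3$. It is closed and has codimension at most $d_0+3C\Phi^p$. For $\phi_T\in\widetilde Y$, the first identity in \eqref{bs} gives $|g|\le|\phi_T|/2$. The second then gives $C_0|B^*\phi|\ge|\phi_T|/2$. Together with Lemma \ref{dual}, this proves (1).

Now let $d_0=0$. If $\phi$ solves the adjoint system for $\zeta F$ and $B^*\phi=0$, then $g=F_2\phi$ satisfies $g=\mathcal J\phi_T+\bar\zeta\mathcal Kg$ and $\phi_T=-\bar\zeta\mathcal Hg$. Thus $g$ determines $\phi_T$, and
\[
g=\bar\zeta(\mathcal K-\mathcal J\mathcal H)g.
\]
For $\zeta\ne0$, it follows that $d(\zeta F)$ is at most the multiplicity of $1/\bar\zeta$ as an eigenvalue of $\mathcal K-\mathcal J\mathcal H$. Since $[\mathcal K-\mathcal J\mathcal H]_p\le C\Phi$, Lemma \ref{schatten}(4) proves (2).
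\end{proof}

\begin{remark}
By \eqref{obs}, the G{\aa}rding type inequality of \cite[Theorem 3.3]{LLZ} holds in the form $|\phi_T|\le2C_0|B^*\phi|+|G\phi_T|$ on all of $Y$, with $\operatorname{rank}G\le d_0+C\Phi^p$. One takes for $G$ a large multiple of the orthogonal projection onto $\widetilde Y^\perp$.
\end{remark}

\section{Applications to wave equations}

From now on $n\ge2$. Up to complex conjugation, the adjoint system of \eqref{wave} is
\begin{equation}\label{waveadj}
\phi_{tt}-\Delta\phi+a\phi=0\ \text{ in }Q,\qquad\phi=0\ \text{ on }(0,T)\times\partial\Omega,
\end{equation}
with final data in $L^2(\Omega)\times H^{-1}(\Omega)$. We use the following hypothesis.

\medskip
\noindent{\bf (O)} For $a=0$, all solutions to \eqref{waveadj} satisfy
\begin{equation}\label{free}
|(\phi(T),\phi_t(T))|_{L^2(\Omega)\times H^{-1}(\Omega)}\le C_0|\phi|_{L^2((0,T)\times\omega)}.
\end{equation}

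This says that the free equation is exactly controllable. It follows from GCC in the sense of \cite{BLR1,BLR}, and it is the only consequence of GCC used in the proof of \eqref{finite} in \cite{LLZ}.

\begin{theorem}\label{wavethm}
Assume {\bf (O)}. There is a constant $C$ such that, for every $a\in L^1(0,T;L^{n_*}(\Omega))$, the reachable set of \eqref{wave} is closed and \eqref{upper} holds. Moreover, the solutions to \eqref{waveadj} satisfy \eqref{free}, with $2C_0$ in place of $C_0$, for all final data in a closed subspace of codimension at most $C|a|^n_{L^1(0,T;L^{n_*}(\Omega))}$.
\end{theorem}

\begin{proof}
Take $Y=H_0^1(\Omega)\times L^2(\Omega)$, $Bu=(0,\chi_\omega u)$ and $F(t)(y,v)=(0,-a(t)y)$. By Lemma \ref{clr}, $[F(t)]_n\le C|a(t)|_{L^{n_*}(\Omega)}$. Apply Theorem \ref{abstract} with $p=n$ and $d_0=0$.
\end{proof}

\begin{remark}
Under {\bf (O)}, \eqref{upper} shows that $d(\zeta a)=0$ for all but finitely many $\zeta\in[0,1]$. Also, surjectivity of $u\mapsto(y(T),y_t(T))$ is stable under small changes of $a$. Hence \eqref{wave} is exactly controllable for an open dense set of potentials, both in $L^\infty(Q)$ and in $L^1(0,T;L^{n_*}(\Omega))$.
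\end{remark}

The lower bounds hold whenever $\overline\omega$ avoids the following figure.

\begin{definition}
Let $x_i$, $i\in\mathbb Z/4\mathbb Z$, be the consecutive vertices of a square in $\R^n$ with side $h\in(0,T)$, and let $e_i=(x_{i+1}-x_i)/h$. The set
\[
\mathcal P=\bigcup_i\big\{x_i+re_i\ \big|\ 0\le r\le(T+h)/2\big\}
\]
is called a pinwheel for the time $T$.
\end{definition}

\begin{theorem}\label{lower}
Assume that $\Omega\setminus\overline\omega$ contains a pinwheel for the time $T$, and let $\e>0$. There is a $c>0$ such that, for every sufficiently large $M$, one can find potentials of each of the following kinds:

\smallskip
\noindent{\bf (1)} $a\in C(\overline Q;\R)$ with $|a|_{L^1(0,T;L^\infty(\Omega))}\le M$ and $d(a)\ge cM^n(\log M)^{-2n}$;

\smallskip
\noindent{\bf (2)} $a\in C(\overline Q;\R)$ with $|a|_{L^\infty(Q)}\le M$ and $d(a)\ge cM^{(n+1)/2}(\log M)^{-n-1}$;

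\smallskip
\noindent{\bf (3)} $a\in C(\overline Q;\mathbb C)$ with $|a|_{L^\infty(Q)}\le M$ and $d(a)\ge M^{n-\e}$.
\end{theorem}

The proof occupies Sections 5--7. The hypotheses of Theorems \ref{wavethm} and \ref{lower} can hold together, which gives \eqref{twosided}:

\begin{proposition}\label{example}
If $\Omega$ contains a ball of radius greater than $T/2$, there is an open set $\omega\subset\Omega$ such that GCC and {\bf (O)} hold and $\Omega\setminus\overline\omega$ contains a pinwheel for the time $T$.
\end{proposition}

\begin{proof}
A pinwheel lies in a closed ball of radius $\frac12\sqrt{T^2+h^2}$, so $\Omega$ contains one for small $h$. Fix $T'$ with $(T+h)/2<T'<T$. The four segments of $\mathcal P$ lie on distinct lines, so $\mathcal P$ contains no segment of length $T'$. By compactness, the same is true of some compact neighborhood $\mathcal P'\subset\Omega$ of $\mathcal P$. Put $\omega=\Omega\setminus\mathcal P'$. It contains a collar of $\partial\Omega$, and no ray stays in $\mathcal P'$ for a time $T'$. This is GCC.

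One can check (O) without discussing boundary rays. Choose $\chi\in C_c^\infty(\Omega)$ equal to $1$ near $\mathcal P'$. For a free solution $\phi$, regard $\chi\phi$ as a wave on a large flat torus. Its source term is bounded in $L^2(0,T;H^{-1})$ by $C|\phi|_{L^2((0,T)\times\omega)}$. The complement of $\mathcal P'$ satisfies GCC on the torus. Observability there and Duhamel's formula give $|\chi\phi|_{L^2(Q)}\le C|\phi|_{L^2((0,T)\times\omega)}$. The same bound follows for $|\phi|_{L^2(Q)}$, which controls the final data by expansion in eigenfunctions.
\end{proof}

\begin{remark}
In the fixed endpoint problem of \cite[Proposition 6.1]{LLZ}, the multipliers with $\psi^0=0$ are exactly the invisible solutions. Thus Theorems \ref{wavethm} and \ref{lower} estimate the number of linearly independent abnormal multipliers.
\end{remark}

\section{Construction of invisible solutions}

Fix a pinwheel in $\Omega\setminus\overline\omega$, and translate the time interval to $(-T/2,T/2)$. Write $z=(t,x)$ and $\Box=\partial_t^2-\Delta$, denote the imaginary unit by $\ii$, and put $K=10^4$. By ``the geometry'' we mean $n$, $T$, the pinwheel, and the number $\delta$ and the cutoffs fixed below.

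\subsection{Four beams}

Given $i\in\mathbb Z/4\mathbb Z$ and a point $p=(t_p,x_p)$, we use on $\{x\ne x_p\}$ the coordinates
\begin{equation}\label{coord}
r^p=|x-x_p|,\qquad\vartheta^p=(x-x_p)/r^p,\qquad\psi^p=(-1)^i(t-t_p)-r^p.
\end{equation}
The null half-lines on which $(\vartheta^p,\psi^p)$ is constant are called \emph{rays}. They are parametrized by $r=r^p$, and $\partial_r$ is the derivative along them. With $w=r^{(n-1)/2}$, put
\[
Xf=2w^{-1}\partial_r(wf),\qquad X^{-1}f=\frac1{2w}\int_0^rwf\,dr'.
\]
The phase $\psi^p$ solves the eikonal equation and $\Box\psi^p=(n-1)/r$. Hence, for a smooth function $W(z,\theta)$ and a constant $\Lambda$,
\begin{equation}\label{chain}
\Box\big[W(z,\Lambda\psi^p)\big]=\big(\Lambda X\partial_\theta W+\Box W\big)(z,\Lambda\psi^p).
\end{equation}

Let $\gamma_i(r)=\big((-1)^i(r-h/2),\,x_i+re_i\big)$. These are null lines, and $\gamma_i(h)=\gamma_{i+1}(0)$. For a small $\delta>0$, denote by $(r_i,\vartheta_i,\psi_i)$ the coordinates \eqref{coord} with $p=\gamma_i(-\delta)$, and put $s_i=-\delta^{-2}\psi_{i-1}$. For $1\le\rho\le2$, define
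\begin{align*}
S(\rho)&=\big\{z\ \big|\ |t|<T/2+(2-\rho)\delta\big\},\\
\cC_i(\rho)&=\big\{z\in S(1)\ \big|\ r_i\ge\delta/2,\ |\vartheta_i-e_i|\le\rho\delta,\ |\psi_i|\le\rho\delta^2\big\},\\
D_i(\rho)&=\cC_i(\rho)\cap\{s_i\ge1/(2\rho)\},\qquad D(\rho)=\textstyle\bigcup_iD_i(\rho),\\
R_i&=\cC_i(2)\cap\{0\le s_i\le1/2\}.
\end{align*}
We call $\cC_i(2)$ the $i$-th beam and $R_i$ its root. Errors in $D_i(\rho)$ will be cancelled by waves emitted in $R_i$.

For $1\le k\le K$, let $\sigma_k=\frac{K+1-k}{4(K+1)}$. Fix, independently of $\delta$, functions $\eta_k\in C_c^\infty((0,\frac14);[0,1])$ such that $\eta_k=1$ near $\sigma_k$ and $\operatorname{supp}\eta_{k+1}$ lies strictly to the left of $\operatorname{supp}\eta_k$. Let $c_{i,k}$ be the point where $(r_i,\vartheta_i,\psi_i)=(2\delta,e_i,-\sigma_k\delta^2)$. Let $\mathcal B=\{|z|<\delta^3\}$, and put
\[
Z_{i,k}=(c_{i,k}+\mathcal B)\cup\bigcup_{p\in c_{i,k}+\mathcal B}\big\{z\in S(1)\ \big|\ r^p>0,\ |\vartheta^p-e_i|\le2\delta^{3/2},\ |\psi^p|\le\delta^3\big\}.
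\]

\begin{lemma}\label{geom}
If $\delta$ is small enough, the following assertions hold.

\smallskip
\noindent{\bf (1)} The spatial projection of $D(2)$ lies in a compact subset of $\Omega\setminus\overline\omega$. Along each ray of $\cC_i(2)$, the function $s_i$ is strictly increasing and takes all values in $[0,\frac12]$, and $r_i>3\delta/4$ where $s_i\ge0$. Moreover, $R_i\subset D_{i-1}(1)\cap S(2)$.

\smallskip
\noindent{\bf (2)} The $4K$ sets $Z_{i,k}$ are pairwise disjoint subsets of $D(1)$. Within $R_{i+1}$, the function $\eta_k(s_{i+1})$ equals $1$ on $Z_{i,k}$ and vanishes on all the other sets $Z_{i',k'}$.

\smallskip
\noindent{\bf (3)} Let $p\in c_{i,k}+\mathcal B$. On $R_{i+1}$ one has $h/2\le r^p\le2h$ and $|\vartheta^p-e_i|\le\delta^{3/2}$. Along the part in $R_{i+1}$ of each ray of $\cC_{i+1}(2)$, the function $\psi^p$ has derivative in $[-2,-\frac12]$ and takes all values in $[-\delta^3,\delta^3]$.
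\end{lemma}

The proof is in the Appendix. We fix such a $\delta<1/2$. By (1),
\begin{equation}\label{closed}
\cC_i(\rho)\cap\{s_i\ge0\}\subset D(\rho).
\end{equation}
For a $\K^N$-valued function $V$, we associate with each ray of $\cC_i(2)$ the $N\times N$ Gram matrix
\[
G_{i,k}[V]=\int\eta_k(s_i)\,VV^*\,dr_i,
\]
where the integral is taken along the part of that ray in $\cC_i(2)$. A lower bound for $G_{i,k}[V]$ always means a bound between Hermitian matrices, valid on every ray.

\subsection{Producing a source in one beam}

In this subsection and the next, $H\ge2$ is a parameter and $N\le H$. We write $\alpha\lesssim\beta$ if $\alpha\le H^C\beta$, where $C$ depends only on the geometry and on the orders of the derivatives involved. Given $\mu\ge K$, we write $f\in\cO(\epsilon)$ if $f(z,\theta)$ is smooth, $2\pi$-periodic in $\theta$, and
\[
|\partial_z^\gamma\partial_\theta^lf|\lesssim\epsilon\mu^{2|\gamma|}\qquad\text{for all }\gamma,\ l.
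\]
The mean of $f$ in $\theta$ is denoted by $\langle f\rangle$, and $\Pi f=f-\langle f\rangle$.

\begin{lemma}\label{steplemma}
Let $a,V\in\cO(1)$ and $f\in\cO(\mu^{-9})$ be independent of $\theta$ and defined on one of the slabs $S(\rho')$, with values in $\K$, $\K^N$ and $\K^N$, respectively. Assume that, for some $i$ and some $\rho\in[1,\frac32]$, $f$ vanishes outside $D_i(\rho)$ and $G_{i,k}[V]\ge(2H)^{-1}$ for all $k$. Then there are a $\K$-valued $b\in\cO(\mu^{-2})$ and a $\K^N$-valued $W\in\cO(\mu^{-7})$, both vanishing for $z\notin D(\rho+K\mu^{-2})$, such that after the substitution $\theta=\mu^5\psi_i(z)$,
\begin{equation}\label{stepeq}
\big|(\Box+a+b)(V+W)-(\Box+a)V-f\big|\lesssim\mu^{-K}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\Lambda=\mu^5$ and use the coordinates of the $i$-th beam. We treat first the oscillating part of the equation and then its mean.

\step1 On functions supported in $\cC_i(\rho+K\mu^{-2})\cap\{s_i\ge0\}$, define $\cT=-\Lambda^{-1}X^{-1}\partial_\theta^{-1}\Pi$, where $\partial_\theta^{-1}$ gives the primitive with mean zero. Since $s_i$ increases along rays, $\cT$ preserves this support condition. By \eqref{closed}, the condition implies the one in the lemma. The operator $\cT$ maps $\cO(\epsilon)$ to $\cO(\mu^{-5}\epsilon)$, and $\Box+a$ maps $\cO(\epsilon)$ to $\cO(\mu^4\epsilon)$.

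For $b\in\cO(\mu^{-2})$ with this support and with $\langle b\rangle=0$, put
\[
W[b]=\sum_{l=0}^KW_l,\qquad W_l=\big(\cT(\Box+a+b)\big)^l\,\cT(bV)\in\cO(\mu^{-7-l}),\qquad\cM(b)=\langle bW[b]\rangle.
\]
Then $W=W[b]$ has mean zero, and $\Lambda X\partial_\theta W=-bV-\Pi(\Box+a+b)(W-W_K)$. Hence
\[
\Lambda X\partial_\theta W+(\Box+a+b)W+bV=\cM(b)+\Pi(\Box+a+b)W_K.
\]
The last term is in $\cO(\mu^{-K})$. By \eqref{chain}, it remains to find $b$ with $\cM(b)-f\in\cO(\mu^{-K})$.

\step2 We construct $b=b_1+\dots+b_K$ with $b_k\in\cO(\epsilon_k)$, where $\epsilon_k=\mu^{-(3+k)/2}$. Suppose that $b'=b_1+\dots+b_{k-1}$ has been chosen, and put $f_k=f-\cM(b')$. The induction hypothesis is that $f_k\in\cO(\mu^{-8-k})$, and that $f_k$ and $b'$ vanish outside
\begin{equation}\label{supp}
\cC_i\big(\rho+(k-1)\mu^{-2}\big)\cap\{s_i>\max\operatorname{supp}\eta_k\}.
\end{equation}
It holds for $k=1$, with $b'=0$.

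Let $\chi_k$ be a function of $(\vartheta_i,\psi_i)$ which equals $1$ on the rays of $\cC_i(\rho+(k-1)\mu^{-2})$, vanishes off those of $\cC_i(\rho+k\mu^{-2})$, and has derivatives of order $l$ bounded by $C_l\mu^{2l}$. Let $\mathbf e_1,\dots,\mathbf e_N$ be the standard basis of $\K^N$, and let $f_{k,m}$ be the components of $f_k$. Define
\begin{gather*}
b_k=\sum_{m=1}^N\big(\alpha_m\cos\nu_m\theta+\beta_m\sin\nu_m\theta\big),\qquad\nu_m=2^{K-k}(2m-1),\\
\alpha_m=2\epsilon_kw^{-1}\chi_k\,\eta_k(s_i)\,V^*G_{i,k}[V]^{-1}\mathbf e_m,\qquad\beta_m=-2\Lambda\nu_m\epsilon_k^{-1}wf_{k,m},
\end{gather*}
extended by zero outside the beam. The derivatives of order $l$ of $G_{i,k}[V]^{-1}$ are $\lesssim\mu^{2l}$, by the lower bound on $G_{i,k}[V]$. Also $N\le H$ and $\Lambda\mu^{-8-k}=\epsilon_k^2$. Therefore $b_k\in\cO(\epsilon_k)$.

Since the $\nu_m$ are distinct,
\[
\langle b_k\cT(b_kV)\rangle=\sum_{m=1}^N\frac1{2\Lambda\nu_m}\big(\alpha_mX^{-1}(\beta_mV)-\beta_mX^{-1}(\alpha_mV)\big).
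\]
On each ray the support of $\alpha_m$ comes before that of $\beta_m$. Hence $\alpha_mX^{-1}(\beta_mV)=0$. For the same reason, on the support of $\beta_m$, the definition of the Gram matrix gives $X^{-1}(\alpha_mV)=\epsilon_kw^{-1}\mathbf e_m$. Thus
\begin{equation}\label{quad}
\langle b_k\cT(b_kV)\rangle=f_k.
\end{equation}

\step3 Expand $\cM(b'+b_k)$ into terms multilinear in $b'$ and $b_k$. The shift $\theta\mapsto\theta+2^{k-K}\pi$ fixes $b'$ and changes the sign of $b_k$. Since $\cM$ is invariant under shifts, the terms with an odd number of factors $b_k$ add up to zero. Those without $b_k$ add up to $\cM(b')$.

Among the remaining terms, the only one coming from $W_0$ is \eqref{quad}. A term coming from $W_l$, $l\ge1$, contains $l+1$ operators $\cT$, at most $l$ operators $\Box+a$, and at least two factors $b_k$. It therefore lies in $\cO(\epsilon_k^2\mu^{-5-l})\subset\cO(\mu^{-9-k})$. Hence $f_{k+1}\in\cO(\mu^{-9-k})$.

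Finally, $\cM(b'+b_k)$ vanishes at every $z$ where $(b'+b_k)(z,\cdot)=0$. So the support condition \eqref{supp} holds with $k+1$ in place of $k$, if $k<K$. After $K$ steps, $f-\cM(b)\in\cO(\mu^{-9-K})$.
\end{proof}

\subsection{From approximate solutions to exact ones}

Put $|f|_\mu=\max_{|\gamma|\le K}\mu^{-|\gamma|}\sup|\partial^\gamma f|$. It is essential below that the required accuracy is only polynomial in $H$, and hence in $N$.

\begin{proposition}\label{correct}
There is a $C_1\ge1$, depending only on the geometry, with the following property. Let $H\ge2$, $N\le H$ and $\mu\ge H^{C_1}$. Let $a:S(1)\to\K$ and $V:S(1)\to\K^N$ be smooth, vanish outside $D(1)$, and satisfy
\begin{equation}\label{hyp}
|a|_\mu\le H,\qquad|V|_\mu\le H,\qquad G_{i,k}[V]\ge H^{-1}\ \ \forall\, i,k,\qquad|(\Box+a)V|\le\mu^{-K}.
\end{equation}
Then there are, on $\{|t|\le T/2\}$, a continuous $\K$-valued $a_\infty$ with $|a_\infty-a|\le1$ and a $\K^N$-valued $V_\infty$ of class $C^1$ such that $(\Box+a_\infty)V_\infty=0$. Moreover, $V_\infty$ vanishes outside $D(2)$ and has linearly independent components.
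\end{proposition}

\begin{proof}
Put $\mu_j=\mu^{5^j}$, $\rho_0=1$ and $\rho_{j+1}=\rho_j+\mu_j^{-1}$, so that $\rho_j\le1+2/\mu$. Only finitely many factors $H^C$ occur below, and they do not depend on $j$. We choose $C_1$ so large that each of them is small compared with $\mu$.

\step1 We construct smooth $a_j,V_j$ on $S(\rho_j)$, vanishing outside $D(\rho_j)$, with
\begin{gather}
|a_j|_{\mu_j},\ |V_j|_{\mu_j}\le2H,\qquad|a_j-a|,\ |V_j-V|\le\rho_j-1,\label{ind1}\\
(\Box+a_j)V_j=\sum_{l=0}^3E_{j,l},\qquad|E_{j,l}|\le\mu_{j+l}^{-9-l},\label{ind2}
\end{gather}
where $E_{j,l}$ is measurable and vanishes outside $D_{j+l}(\rho_j)$. For $j=0$, take $a_0=a$ and $V_0=V$, and split the error by characteristic functions.

Suppose that $a_j,V_j$ are given. Fix a real smooth kernel supported in the unit ball, with integral $1$ and vanishing moments of orders $1,\dots,K-1$. Let a tilde denote convolution with this kernel at scale $\mu_j^{-2}$. The result is defined on $S(\rho_{j+1})$, and
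\begin{equation}\label{moll}
|\partial^\gamma\tilde f|\le C_\gamma\mu_j^{2|\gamma|}\sup|f|,\qquad|\tilde f-f|+\mu_j^{-2}|\nabla_z(\tilde f-f)|\le C\mu_j^{-K}|f|_{\mu_j}.
\end{equation}
If $f$ vanishes outside $D_i(\rho_j)$, then $\tilde f$ vanishes outside $D_i(\rho_j+C\mu_j^{-2})$. Applying \eqref{moll} to $a_j$, $V_j$ and $a_jV_j$, we get
\[
\Big|(\Box+\tilde a_j)\tilde V_j-\sum_{l=0}^3\tilde E_{j,l}\Big|=\big|\tilde a_j\tilde V_j-\widetilde{a_jV_j}\big|\lesssim\mu_j^{-K}.
\]
Also $|\tilde V_j-V|\le3/\mu$, so $G_{i,k}[\tilde V_j]\ge H^{-1}-CH/\mu\ge(2H)^{-1}$.

\step2 Apply Lemma \ref{steplemma} with parameter $\mu_j$, in the beam $i\equiv j\pmod4$, to $\tilde a_j$, $\tilde V_j$ and $f=-\tilde E_{j,0}$. Put
\[
a_{j+1}=\tilde a_j+b(z,\mu_{j+1}\psi_i),\qquad V_{j+1}=\tilde V_j+W(z,\mu_{j+1}\psi_i).
\]
These functions vanish outside $D(\rho_{j+1})$. By \eqref{moll} and the bounds on $b$ and $W$,
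\begin{equation}\label{cauchy}
|a_{j+1}-a_j|+|V_{j+1}-V_j|+|\nabla_z(V_{j+1}-V_j)|\le H^C\mu_j^{-2}\le\mu_j^{-1}.
\end{equation}
For $1\le|\gamma|\le K$, the same bounds give
\[
\mu_{j+1}^{-|\gamma|}\big(|\partial^\gamma a_{j+1}|+|\partial^\gamma V_{j+1}|\big)\le H^C\mu_j^{-2}\le1.
\]
Hence \eqref{ind1} holds for $j+1$.

By \eqref{stepeq}, $(\Box+a_{j+1})V_{j+1}=\sum_{l=1}^3\tilde E_{j,l}+E'$, where $E'$ vanishes outside $D(\rho_{j+1})$ and $|E'|\lesssim\mu_j^{-K}$. Since $12\cdot5^4=7500<K-1$, we have $|E'|\le\frac12\mu_{j+4}^{-12}$. Use characteristic functions to write $E'=\sum_{l=0}^3E'_l$, with $E'_l$ vanishing outside $D_{j+1+l}(\rho_{j+1})$. Put $E_{j+1,3}=E'_3$, and $E_{j+1,l}=\tilde E_{j,l+1}+E'_l$ for $l\le2$. Since $|\tilde E_{j,l+1}|\le C\mu_{j+1+l}^{-10-l}$, we obtain \eqref{ind2} for $j+1$.

\step3 By \eqref{cauchy}, $a_j$ converges uniformly and $V_j$ converges in $C^1$ on $\{|t|\le T/2\}$. By \eqref{ind2}, the limits solve the equation in the sense of distributions. The supports and the bound on $a_\infty-a$ pass to the limit. Finally $G_{i,k}[V_\infty]\ge(2H)^{-1}$, which gives the linear independence.
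\end{proof}

\subsection{Starting the iteration}

Condition \eqref{hyp} requires linear independence along every ray. We now obtain it from a simpler property: each approximate solution has a small ball on which it dominates all the others.

\begin{proposition}\label{seed}
There is an integer $J$, depending only on the geometry, with the following property. Fix constants $C_\gamma$, and let $L$ be sufficiently large in terms of them. Let $N\le L$, let $q,u_1,\dots,u_N\in C_c^\infty(\mathcal B;\K)$, and let $p_1,\dots,p_N\in\frac12\mathcal B$. Assume that, for all $\gamma$, $j$ and $l\ne j$:

\smallskip
\noindent${\bf (S_1)}$ $|\partial^\gamma q|+|\partial^\gamma u_j|\le C_\gamma L^{1+|\gamma|}$ and $|(\Box+q)u_j|\le L^{-J}$;

\smallskip
\noindent${\bf (S_2)}$ $|u_j|\ge1$ and $|u_l|\le L^{-J}$ on the ball $|z-p_j|\le L^{-1}$;

\smallskip
\noindent${\bf (S_3)}$ the difference $(t,x)=p_j-p_l$ satisfies $\big||t|-|x|\big|\ge L^{-1}$.

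\smallskip
\noindent Then there is an $a\in C(\overline Q;\K)$ with $d(a)\ge N$ and $\big|a-\sum_{i,k}q(\cdot-c_{i,k})\big|\le2$.
\end{proposition}

\begin{proof}
Put $\ell=L^{-5}$, $\kappa=5n+20$ and $\lambda=L^{2\kappa+14}$. Let $J$ be an integer greater than $7(2\kappa+14)C_1K+1$. The constants in this proof do not depend on $L$, $N$ or $j$. In Steps 1--3 we fix $(i,k)$ and translate $q$, $u_j$ and $p_j$ by $c_{i,k}$, keeping their names.

\step1 We construct a weak wave issuing from $p=p_j$. Use the coordinates \eqref{coord}, and put
\[
\varphi_j=\psi^p+jL(\psi^p)^2,\qquad g=1+2jL\psi^p.
\]
Thus $g=1+O(L^{-3})$ where $|\psi^p|\le\ell$. Since $\varphi_j$ is a function of $\psi^p$, \eqref{chain} gives, for any amplitude $A$,
\[
(\Box+q)(e^{\ii\lambda\varphi_j}A)=e^{\ii\lambda\varphi_j}\big(\ii\lambda gXA+(\Box+q)A\big).
\]
Choose smooth cutoffs with values in $[0,1]$ as follows: $\chi_1=0$ on $(-\infty,1]$ and $\chi_1=1$ on $[2,\infty)$; $\chi_2$ is supported in $(-1,1)$ and equals $1$ on $[-\frac12,\frac12]$; $\chi_3$ is supported in $|\vartheta-e_i|<2\delta^{3/2}$ and equals $1$ for $|\vartheta-e_i|\le\delta^{3/2}$. Define
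\[
A_0=w^{-1}\chi_1(r^p/\ell)\chi_2(\psi^p/\ell)\chi_3(\vartheta^p),\qquad A_{m+1}=\ii g^{-1}X^{-1}(\Box+q)A_m.
\]
All $A_m$ are supported where $r^p\ge\ell$, $|\psi^p|\le\ell$ and $|\vartheta^p-e_i|\le2\delta^{3/2}$. There, a derivative in the coordinates \eqref{coord} costs a factor $O(\ell^{-1})$, a Cartesian derivative costs $O(\ell^{-2})$, the operator $\Box+q$ costs $O(\ell^{-4})$, and $X^{-1}$ costs $O(1)$. Consequently
\[
|\partial^\gamma A_m|\le C_{m,\gamma}\ell^{-(n-1)/2-4m-2|\gamma|}\le C_{m,\gamma}L^{\kappa(1+m+|\gamma|)}.
\]
If $\K=\mathbb C$, put
\[
v_j=\lambda^{-3}e^{\ii\lambda\varphi_j}\sum_{m=0}^J\lambda^{-m}A_m,\qquad f_j=\ii\lambda^{-2}ge^{\ii\lambda\varphi_j}XA_0.
\]
If $\K=\R$, take the real parts. In both cases $v_j$ and $f_j$ vanish outside $Z_{i,k}$, and
\begin{equation}\label{vj}
(\Box+q)v_j=f_j+O(L^{-J}),\qquad|\partial^\gamma v_j|+|\partial^\gamma f_j|=O(\lambda^{|\gamma|-1}).
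\end{equation}
Since $XA_0=0$ for $r^p\ge2\ell$, the function $f_j$ is supported in the ball $|z-p_j|\le4\ell$.

\step2 We absorb $f_j$ into the potential. By $\rm(S_3)$, these balls are disjoint, and $v_l=0$ on the $j$-th ball for $l\ne j$. By $\rm(S_2)$, $|u_j+v_j|\ge1/2$ on that ball. Put
\[
a^{i,k}=q-\sum_{j=1}^N\frac{f_j}{u_j+v_j},\qquad V^{i,k}=(u_j+v_j)_{1\le j\le N}.
\]
Both functions vanish outside $Z_{i,k}$, their derivatives of order $|\gamma|$ are $O(\lambda^{1+|\gamma|})$, and $|a^{i,k}-q|\le1$. By $\rm(S_1)$, $\rm(S_2)$ and \eqref{vj},
\begin{equation}\label{err}
(\Box+a^{i,k})(u_j+v_j)=(\Box+q)u_j-\sum_{l\ne j}\frac{f_lu_j}{u_l+v_l}+O(L^{-J})=O(L^{-J}).
\end{equation}

\step3 We prove that $G_{i+1,k}[V^{i,k}]\ge\lambda^{-7}$. Consider the part in $R_{i+1}$ of a ray of $\cC_{i+1}(2)$, and let a dot denote differentiation along it. By Lemma \ref{geom}, all $u_j$ vanish there, $\eta_k(s_{i+1})=1$ on the supports of the $v_j$, and
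\[
\lambda^3v_j=B_je^{\ii\lambda\varphi_j}+O(L^{-14}),\qquad B_j=(r^{p_j})^{-(n-1)/2}\chi_2(\psi^{p_j}/\ell),
\]
with the cosine in place of the exponential if $\K=\R$. The functions $B_j$ are uniformly bounded, have uniformly bounded variation, and satisfy $\int B_j^2\ge c\ell$. We claim that
\begin{equation}\label{osc}
\int B_jB_l\,e^{\ii\lambda\Psi}=O(L^{-7})
\end{equation}
when $\Psi=\varphi_j+\varphi_l$, and also when $\Psi=\varphi_j-\varphi_l$ with $j\ne l$.

The integral is over the interval $I$ where $|\psi^{p_j}|,|\psi^{p_l}|\le\ell$, which has length $O(\ell)$. Put $m_j=\dot\psi^{p_j}\in[-2,-\frac12]$. Since $r^{p_j}\ge h/2$, we have $\dot m_j=O(1)$, and on $I$,
\[
\dot\varphi_j=m_j+O(L^{-3}),\qquad\ddot\varphi_j=2jLm_j^2+O(1).
\]
Suppose first that $\Psi$ is the sum, or that it is the difference and $|m_j-m_l|\ge L^{-2}$ throughout $I$. Then $|\dot\Psi|\ge L^{-2}/2$ and $\ddot\Psi=O(L^2)$. One integration by parts bounds the integral by $CL^2/\lambda$.

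In the remaining case $|m_j-m_l|\le2L^{-2}$ throughout $I$. Since $l\le L$,
\[
|jm_j^2-lm_l^2|\ge|j-l|m_j^2-O(L^{-1})\ge\tfrac18,
\]
so $|\ddot\Psi|\ge1$. Van der Corput's lemma (\cite[Chapter VIII]{Stein}) bounds the integral by $C\lambda^{-1/2}$ times the sum of the supremum and the variation of $B_jB_l$. This proves \eqref{osc}.

It follows that the diagonal entries of $\lambda^6G_{i+1,k}[V^{i,k}]$ are at least $cL^{-5}$, while the other entries are $O(L^{-7})$. Since $N\le L$, we get $G_{i+1,k}[V^{i,k}]\ge\frac c2L^{-5}\lambda^{-6}\ge\lambda^{-7}$.

\step4 Put $a=\sum_{i,k}a^{i,k}$ and $V=\sum_{i,k}V^{i,k}$. By Lemma \ref{geom}(2), different summands do not interact, and $G_{i+1,k}[V]=G_{i+1,k}[V^{i,k}]$. By \eqref{err}, $|(\Box+a)V|\le L^{1-J}$. Hence \eqref{hyp} holds with $H=\lambda^7$ and $\mu=H^{C_1}$. Let $a_\infty$ and $V_\infty$ be given by Proposition \ref{correct}.

By Lemma \ref{geom}(1), each component $\phi$ of $V_\infty$ is a finite energy solution to \eqref{waveadj}, with potential $a_\infty$, which vanishes on $\omega$ at all times. Therefore $\int_\Omega(y_t\phi-y\phi_t)dx=0$ at the final time, for every solution $y$ to \eqref{wave} with this potential. The final data of the $N$ components are linearly independent, by uniqueness for the Cauchy problem. Thus $d(a_\infty)\ge N$, and $a_\infty$ is the required potential.
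\end{proof}

\section{Two examples}

We prove Theorem \ref{lower} by constructing two families to which Proposition \ref{seed} applies.

\subsection{Example 1. Real potentials and Gaussian bumps}

\begin{proof}[Proof of Theorem \ref{lower}, (1) and (2)]
For small $\varrho>0$, put $L=\varrho^{-n-5}$ and $\Gamma=(J+1)\log L$. The function $g(z)=\exp(-\Gamma|z|^2/\varrho^2)$ satisfies
\[
\Box g/g=4\Gamma^2\varrho^{-4}(t^2-|x|^2)+2(n-1)\Gamma\varrho^{-2}.
\]
Let $\chi$ be a real smooth cutoff supported in $|z|<2$ and equal to $1$ for $|z|\le1$. Put
\[
u=2\chi(z/\varrho)g,\qquad q_0=-\chi(z/\varrho)\,\Box g/g.
\]
Then $|q_0|\le C\Gamma^2\varrho^{-2}$. The function $(\Box+q_0)u$ vanishes for $|z|\le\varrho$, and elsewhere it is bounded by $C\Gamma^2\varrho^{-2}e^{-\Gamma}\le L^{-J}$.

Let $p_1,\dots,p_N$ be distinct points of $\frac12\mathcal B$ of the form $5\varrho(2^{1/4}m_0,m')$, with $(m_0,m')\in\mathbb Z\times\mathbb Z^n$. Then $N\le L$. Put $u_j=u(\cdot-p_j)$ and $q=\sum_jq_0(\cdot-p_j)$. The translates have disjoint supports, so $\rm(S_1)$ and $\rm(S_2)$ hold with constants independent of $\varrho$.

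For $(m_0,m')\ne0$, the integer $2m_0^4-|m'|^4$ is nonzero. Hence a difference $(t,x)$ of two of our points satisfies $|t^4-|x|^4|\ge(5\varrho)^4$. Since $|t|+|x|\le1$, this gives $\big||t|-|x|\big|\ge\varrho^4$, and $\rm(S_3)$ holds. Let $a$ be the real potential given by Proposition \ref{seed}.

For (1), use all the points with $m_0=0$. Then $N\ge c\varrho^{-n}$ and $q$ is supported in $|t|\le2\varrho$, so
\[
|a|_{L^1(0,T;L^\infty(\Omega))}\le C\varrho^{-1}(\log\varrho)^2+2T.
\]
Take $\varrho=C'M^{-1}(\log M)^2$ with a large fixed $C'$.

For (2), use all the points. Then $N\ge c\varrho^{-n-1}$ and $|a|_{L^\infty(Q)}\le C\varrho^{-2}(\log\varrho)^2+2$. Take $\varrho=C'M^{-1/2}\log M$.
\end{proof}

\subsection{Example 2. Complex potentials and focusing waves}

The potential $\ii Mt$ amplifies waves of positive frequency for $t<0$ and damps them for $t>0$. This is the usual source of pseudomodes for non-self-adjoint operators (see \cite{Da}).

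\begin{proof}[Proof of Theorem \ref{lower}, (3)]
Let $0<\beta<1/4$ and $\Lambda=M^{1-2\beta}$. Choose nonnegative functions $g\in C_c^\infty(1,2)$ and $\chi\in C_c^\infty(0,4)$, with $g\ne0$ and $\chi=1$ on $[\frac12,3]$. Put
\[
E(\tau,\xi)=\exp\Big(-\frac{(\tau-|\xi|)^2(\tau+2|\xi|)}{3M}\Big),
\]
\[
u(t,x)=c_M\Lambda^{-n}M^{-\beta}\int e^{\ii(t\tau+x\cdot\xi)}\chi(\tau/\Lambda)g(|\xi|/\Lambda)E(\tau,\xi)\,d\tau d\xi,
\]
where $c_M$ is determined by $u(0)=2$. The substitution $\xi=\Lambda\xi'$, $\tau=\Lambda|\xi'|+M^\beta s$ gives
\[
u=c_M\int e^{\ii\Lambda(t|\xi'|+x\cdot\xi')+\ii M^\beta ts}A_M(s,\xi')\,dsd\xi',
\]
where, with $\sigma=M^{3\beta-1}$,
\[
A_M=\chi(|\xi'|+\sigma s)\,g(|\xi'|)\exp\big(-s^2(|\xi'|+\sigma s/3)\big).
\]
On the support of $A_M$ we have $|\xi'|+\sigma s/3\ge2/3$. Hence $A_M$ is bounded in the Schwartz class. Also $\int A_M\ge c$, so $c_M$ is bounded and $|\partial^\gamma u|\le C_\gamma\Lambda^{|\gamma|}$. Integrating by parts in $s$ or in $\xi'$, we obtain, for every $m$,
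\begin{equation}\label{decay}
\begin{aligned}
|\partial^\gamma u|&\le C_{\gamma,m}\Lambda^{|\gamma|}(M^\beta|t|)^{-m},\\
|\partial^\gamma u|&\le C_{\gamma,m}\Lambda^{|\gamma|}(\Lambda|x|)^{-m}\qquad\text{if }|x|\ge2|t|.
\end{aligned}
\end{equation}
In particular, $u$ and its derivatives are smaller than any power of $M^{-1}$ on $\{|z|\ge\delta^3/4\}$.

On the Fourier side, $\Box+\ii Mt$ becomes $|\xi|^2-\tau^2-M\partial_\tau$, which annihilates $E$. On the support of $\chi'(\tau/\Lambda)g(|\xi|/\Lambda)$ we have $E\le\exp(-\Lambda^3/(6M))$, and $\Lambda^3/M\ge M^{1/2}$. Hence $(\Box+\ii Mt)u$ is uniformly smaller than any power of $M^{-1}$.

Let $p_j$ run over the points of $\{0\}\times M^{3\beta-1}\mathbb Z^n$ in $\frac14\mathcal B$. Choose $\chi_0\in C_c^\infty(\mathcal B;[0,1])$ equal to $1$ on $\frac12\mathcal B$, and put
\[
u_j=\chi_0\,u(\cdot-p_j),\qquad q=\ii Mt\chi_0,\qquad L=M^{n+1}.
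\]
The preceding estimates give $\rm(S_1)$ for large $M$, and $\rm(S_3)$ is clear. On the ball $|z-p_j|\le L^{-1}$ we have $|u_j|\ge2-C\Lambda/L\ge1$. For $l\ne j$, the second line of \eqref{decay} gives $|u_l|\le C_mM^{-\beta m}$ there. Thus $\rm(S_2)$ holds.

Proposition \ref{seed} now gives a potential with $|a|_{L^\infty(Q)}\le\delta^3M+2\le M$ and $d(a)\ge cM^{n-3n\beta}$. It remains to choose $\beta<\e/(3n)$.
\end{proof}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{geom}]
The implied constants here do not depend on $\delta$.

\step1 The spatial projection of $\cC_i(2)$ lies within $O(\delta)$ of the $i$-th segment of $\mathcal P$. This gives the first assertion of (1). Since $e_i\perp e_{i-1}$, it also gives $r_{i-1}\ge h/2$ and $\vartheta_i\cdot\vartheta_{i-1}\ge-O(\delta)$ on $\cC_i(2)$. Along the rays of this beam, therefore,
\begin{equation}\label{mono}
\delta^2\partial_rs_i=1+\vartheta_i\cdot\vartheta_{i-1}\in[\tfrac12,2].
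\end{equation}
The points of $\cC_i(2)$ with $r_i=\delta$ lie within $O(\delta^2)$ of $\gamma_i(0)=\gamma_{i-1}(h)$, where $\psi_{i-1}=0$. So $s_i=O(1)$ at these points. By \eqref{mono}, on each ray $s_i$ takes all values in $[0,\frac12]$, and it does so where $r_i=\delta+O(\delta^2)$.

Thus $R_i$ lies within $O(\delta^2)$ of $\gamma_{i-1}(h)$, and hence in $S(2)$ because $h<T$. On $R_i$ we have
\[
|\psi_{i-1}|\le\delta^2/2,\qquad\vartheta_{i-1}=e_{i-1}+O(\delta^2),\qquad r_{i-1}\ge h/2.
\]
So $R_i\subset\cC_{i-1}(1)$, and $s_{i-1}>1/2$ on $R_i$ by \eqref{mono}. This proves (1).

\step2 Let $p\in c_{i,k}+\mathcal B$ and suppose that $|\vartheta^p(z)-e_i|\le2\delta^{3/2}$. Write
\[
x-(x_i-\delta e_i)=r_i(p)\vartheta_i(p)+r^p\vartheta^p.
\]
Here $r_i(p)=2\delta+O(\delta^3)$ and $\vartheta_i(p)=e_i+O(\delta^2)$, so $\vartheta_i(p)\cdot\vartheta^p=1-O(\delta^3)$. Taking the scalar product with $\vartheta^p$ gives a lower bound for $r_i$, and the triangle inequality gives an upper bound. Together they yield $r_i=r_i(p)+r^p+O(\delta^4)$. Hence
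\begin{equation}\label{compare}
\psi_i=\psi^p-\sigma_k\delta^2+O(\delta^3),\qquad\vartheta_i=e_i+O(\delta^{3/2}),\qquad r_i\ge2\delta-O(\delta^3).
\end{equation}
It follows that, on all of $Z_{i,k}$, the last two relations hold and $s_{i+1}=\sigma_k+O(\delta)$. With \eqref{mono}, this shows that $Z_{i,k}\subset D_i(1)$. It also shows that $Z_{i,1},\dots,Z_{i,K}$ are disjoint, and that $\eta_k(s_{i+1})$ equals $1$ on $Z_{i,k}$ and $0$ on $Z_{i,k'}$ for $k'\ne k$.

The spatial projection of $Z_{i,k}$ lies within $O(\delta^{3/2})$ of the half-line $\{x_i+re_i\mid r\ge\delta\}$. These four half-lines are at mutual distance at least $\delta$, and $x_{i+1}$ lies on the $i$-th one. So the sets with different $i$ are disjoint, and $R_{i+1}$ meets only those with first index $i$. This proves (2).

\step3 By Step 1, $R_{i+1}$ lies within $O(\delta^2)$ of $\gamma_i(h)$. Hence $r^p=h+O(\delta)$ and $\vartheta^p=e_i+O(\delta^2)$ there. The derivative of $\psi^p$ along the rays of $\cC_{i+1}(2)$ is then $-1-\vartheta_{i+1}\cdot\vartheta^p=-1+O(\delta)$. Finally, \eqref{compare} gives $\psi^p=\delta^2(\sigma_k-s_{i+1})+O(\delta^3)$ on $R_{i+1}$. This exceeds $\delta^3$ at $s_{i+1}=0$ and is less than $-\delta^3$ at $s_{i+1}=\frac12$, which proves (3).
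\end{proof}

\end{document}
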